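\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\fish}{J_{\rm st}}
\newcommand{\rat}[1]{{#1}^{(\tau)}}

\begin{document}

\title{A short proof of Fisher information convergence for normally
perturbed, finitely susceptible FKG systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a stationary FKG system on $\Zd$ with mean zero, finite variance and
summable covariances, and add to its normalised sums an independent normal of
fixed positive variance. Johnson showed that the standardised Fisher
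information then tends to zero along boxes of growing volume. We give a short,
self-contained proof. The FKG inequalities show that the sums nearly satisfy
Stein's identity, and a single test function converts this into a bound on the
Fisher information. The argument needs no sub-additivity, blocking or
compactness, and no earlier Central Limit Theorem. It applies to sums over
arbitrary finite sets, and also yields the uniform integrability that appears
in Johnson's statement.
\end{abstract}

\section{Introduction and notation}

Among laws with a given variance, the normal has the largest entropy and the
smallest Fisher information. One may therefore ask whether these quantities
approach their extreme values in the Central Limit regime. For independent
summands the question goes back to Linnik \cite{linnik}, Brown \cite{brown} and
Barron \cite{barron}. Johnson \cite{johnson} took it up for FKG systems of
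finite susceptibility, where weak convergence is due to Newman
\cite{newman80}.

This note gives a direct proof of Johnson's main theorem. A centred normal $U$
of variance $s^2$ satisfies Stein's identity $\ep\, U f(U) = s^2\, \ep f'(U)$.
We show that the error in this identity controls the standardised Fisher
information after a normal perturbation, and that for FKG sums the error can be
estimated one site at a time.

\begin{definition}
A collection of random variables is FKG if $\cov(F,G) \geq 0$ whenever $F$ and
$G$ are square integrable, increasing (that is, coordinatewise non-decreasing)
functions of finitely many of them.
\end{definition}

\begin{definition}
If $V$ has variance $\sigma^2$ and a smooth positive density $p$, its score
function is $\rho = p'/p$, its Fisher information is $J(V) = \ep \rho(V)^2$,
and its standardised Fisher information is $\fish(V) = \sigma^2 J(V) - 1$.
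\end{definition}

\begin{definition}
Let $(X_u)_{u \in \Zd}$ have mean zero and finite variance, and be stationary,
meaning that its law is translation invariant. Let $\rat{Z} \sim N(0,\tau)$ be
independent of the system. For a finite non-empty set $B \subset \Zd$, put
\[
U_B = \frac{1}{\sqrt{|B|}} \sum_{u \in B} X_u, \qquad
\rat{V}_B = U_B + \rat{Z}.
\]
\end{definition}

Adding an independent $N(0,\tau)$ at every site, as is done in \cite{johnson},
gives the same law for $\rat{V}_B$. The next two conditions are also taken from
\cite{johnson}, where the second is imposed on boxes only, and the decay of
$\psi$ is left implicit.

\begin{condition}[Finite Susceptibility] \label{cond:sus}
The sum $v = \sum_{u \in \Zd} \cov(X_0,X_u)$ is finite.
\end{condition}

\begin{condition}[Uniform Integrability] \label{cond:ui}
There is a function $\psi$, with $\psi(R) \to 0$ as $R \to \infty$, such that
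for every $B$ the variable $V = \rat{V}_B$ and its variance $\sigma^2$ satisfy
\[
\ep\, V^2 I(|V| \geq R\sigma) \leq \sigma^2 \psi(R) \quad \mbox{for all } R>0.
\]
\end{condition}

\begin{theorem} \label{thm:main}
Let $(X_u)$ be a stationary FKG system with mean zero and finite variance which
satisfies Condition \ref{cond:sus}, and fix $\tau>0$. Then
\begin{equation} \label{eq:main}
\lim_{n \to \infty} \; \sup_{B \subset \Zd :\, |B| = n} \fish(\rat{V}_B) = 0,
\end{equation}
and Condition \ref{cond:ui} holds.
\end{theorem}

Theorem 1.7 of \cite{johnson} says that under these hypotheses, with $B$
restricted to boxes, \eqref{eq:main} is equivalent to Condition \ref{cond:ui}.
Since we prove both statements, both implications follow. (Johnson notes that
Condition \ref{cond:ui} can be derived from Newman's theorem; here it will be a
consequence of \eqref{eq:main}.)

Covariances in an FKG system are non-negative, so for all $u$ and $B$,
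\begin{equation} \label{eq:var}
0 \leq \cov\Big(X_u, \sum_{w \in B} X_w\Big) \leq v,
\qquad \var X_0 \leq \var U_B \leq v.
\end{equation}

Convergence in relative entropy (Theorem 1.9 of \cite{johnson}) follows in the
usual way. Write $D(U)$ for the relative entropy of $U$ with respect to the
normal law of the same mean and variance.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, $D(\rat{V}_B) \to 0$ as
$|B| \to \infty$. Suppose in addition that the sums over boxes have densities,
and that $\int_0^\infty \kappa(n,t)/(1+t)\,dt < \infty$ for some $n$, where
$\kappa(n,t)$ is the supremum of $\fish(V_B^{(t)})$ over boxes with
$|B| \geq n$. Then $D(U_B) \to 0$ as $|B| \to \infty$ along boxes.
\end{corollary}

\begin{proof}
De Bruijn's identity \cite{barron} states that if $U$ has a density and finite
variance $s^2$, then
$D(U) = \frac12 \int_0^\infty \fish(U+Z^{(t)})/(s^2+t)\,dt$. Hence
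\[
D(\rat{V}_B) = \frac12 \int_\tau^\infty
\frac{\fish(V_B^{(t)})}{\var U_B + t}\,dt,
\]
where $\tau=0$ for the second claim. The integrand tends to zero pointwise by
Theorem \ref{thm:main}. By \eqref{eq:var} and \eqref{eq:moments} below it is at
most $v/t^2$. In the second case $\var X_0>0$, so for $|B| \geq n$ it is also
at most a constant times $\kappa(n,t)/(1+t)$. Dominated convergence gives both
claims.
\end{proof}

Johnson's proof rests on an approximate sub-additivity of Fisher information.
It requires estimates of joint densities and scores in a central region and in
the tails, a lower bound on the loss of information taken from his earlier
work, an iteration along powers of two, and a passage to the remaining volumes.

The shortest alternative that we can assemble from the literature is to combine
Newman's theorem with the continuity of Fisher information under normal
perturbation; for such continuity results see Wu and Verd\'u \cite{wu} and
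Theorem 3.1 of Ye, Yao, Yuan and Wang \cite{ye}. Written out, that route needs
Newman's inequality for characteristic functions, a decomposition into blocks,
the classical Central Limit Theorem and the continuity theorem. It must also be
adapted to boxes with some sides bounded, for which $\var U_B$ need not tend to
$v$. The proof below replaces all of these steps by two explicit inequalities,
Theorem \ref{thm:stein} and Proposition \ref{prop:fisher}. It never passes
through weak convergence, and the shape of $B$ plays no part.

The devices we use have precedents. Testing normality through the identity
above is Stein's idea \cite{stein}, and removing a neighbourhood of each site
follows Bolthausen's treatment of mixing fields \cite{bolthausen}. For FKG
systems, Goldstein and Wiroonsri \cite{goldstein} use Stein's method to bound
the Wasserstein distance when the variables are bounded. Bulinski
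\cite{bulinski} bounds the Kolmogorov distance for sums over arbitrary finite
sets, given more than three moments and exponentially decaying covariances.
Lemma \ref{lem:cov} is due to Newman \cite{newman83,newman84}. The closest
relative of Proposition \ref{prop:fisher} is Section 1.2 of Nourdin, Peccati
and Swan \cite{nourdin}. They too write the non-linear part of the score as a
conditional expectation, pass to its $L^1$ norm by H\"older's inequality, and
test against its sign. They assume a Stein kernel with more than two moments,
whereas here the normal perturbation supplies the higher moment. Our
contribution is to arrange these ideas into a proof of Johnson's theorem that
needs only finite variance.

\section{Fisher information and Stein's identity}

\begin{definition}
For $U$ with mean zero and finite variance $s^2$, let
\[
\delta(U) = \sup \left\{ \left| \ep\, U f(U) - s^2\, \ep f'(U) \right| :
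f \in C^2(\mathbb{R}),\ |f'| \leq 1,\ |f''| \leq 1 \right\}.
\]
\end{definition}

The dependence between sites is dealt with by the following estimate, which is
proved in Section \ref{sec:stein}.

\begin{theorem} \label{thm:stein}
Let $(X_u)$ be as in Theorem \ref{thm:main}. Let $A \subset \Zd$ be a finite
set containing $0$, and put $Y_A = \sum_{w \in A} |X_w|$. For every $M>0$ and
every finite non-empty $B$,
\[
\delta(U_B) \leq 2 \sum_{w \notin A} \cov(X_0,X_w)
+ 4\, \ep\, Y_A^2 I(Y_A > M) + \frac{2M|A|v + M^3}{\sqrt{|B|}}.
\]
\end{theorem}

The step from $\delta$ to Fisher information does not involve the FKG property.

\begin{proposition} \label{prop:fisher}
Let $U$ have mean zero and finite variance $s^2$, and let $Z \sim N(0,\tau)$ be
independent of $U$, with $\tau>0$. Then $V = U+Z$, whose variance is
$\sigma^2 = s^2+\tau$, satisfies
\[
\fish(V)^3 \leq \frac{3\sigma^2(\tau+2)}{\tau^4}\, \delta(U)^2.
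\]
\end{proposition}

\begin{proof}
Let $\phi_\tau$ be the density of $Z$. Then $V$ has density
$p(x) = \ep\, \phi_\tau(x-U)$, with derivative
$p'(x) = -\ep\, (x-U)\phi_\tau(x-U)/\tau$. Writing $\rho$ for $\rho(V)$, this
says that $\rho = -\ep(Z \mid V)/\tau$. By the tower property and Jensen's
inequality,
\begin{equation} \label{eq:moments}
\ep\, V\rho = -1, \qquad \ep \rho^2 \leq 1/\tau, \qquad
\ep \rho^4 \leq 3/\tau^2.
\end{equation}
Now set
\[
\eta = V + \sigma^2 \rho = \ep\left( U - s^2 Z/\tau \mid V \right).
\]
Since $\ep\, V\rho=-1$, we have $\ep\, \eta\rho = \fish(V)$ and
$\ep \eta^2 = \sigma^2 \fish(V)$. H\"older's inequality, applied to
$|\eta|^{1/2} \cdot |\eta|^{1/2} \cdot |\rho|$ with exponents $2,4,4$, gives
\begin{equation} \label{eq:holder}
\fish(V)^4 \leq (\ep|\eta|)^2 \; \ep\eta^2 \; \ep\rho^4
\leq \frac{3\sigma^2}{\tau^2}\, (\ep|\eta|)^2\, \fish(V).
\end{equation}

To bound $\ep|\eta|$, write the sign of $\eta$ as $g(V)$, with $|g| \leq 1$,
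and let $f(u) = \ep\, g(u+Z) = \int g(x) \phi_\tau(x-u)\,dx$. Differentiating
the kernel,
\[
f'(u) = \frac{\ep\, Z g(u+Z)}{\tau}, \qquad
f''(u) = \frac{\ep\, (Z^2-\tau) g(u+Z)}{\tau^2}.
\]
By Cauchy--Schwarz, $|f'| \leq 1/\sqrt{\tau}$ and $|f''| \leq \sqrt2/\tau$, so
both are at most $\sqrt{\tau+2}/\tau$. As $U$ and $Z$ are independent,
\[
\ep|\eta| = \ep \left( U - s^2 Z/\tau \right) g(U+Z)
= \ep\, U f(U) - s^2\, \ep f'(U)
\leq \frac{\sqrt{\tau+2}}{\tau}\, \delta(U).
\]
Substitute this in \eqref{eq:holder}. Since $0 \leq \fish(V) < \infty$, the
result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Theorem \ref{thm:stein}, let first $|B| \to \infty$, then $M \to \infty$,
and then let $A$ increase to $\Zd$. Since $\ep Y_A^2$ and $v$ are finite,
$\sup_{|B|=n} \delta(U_B) \to 0$. By \eqref{eq:var}, $V = \rat{V}_B$ has
variance $\sigma^2 \in [\tau, v+\tau]$, so Proposition \ref{prop:fisher} gives
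\eqref{eq:main}.

For Condition \ref{cond:ui}, note that $V^2 \leq 2\eta^2 + 2\sigma^4\rho^2$,
and that the event $|V| \geq R\sigma$ has probability at most $R^{-2}$. By
Cauchy--Schwarz and \eqref{eq:moments},
\[
\sigma^{-2}\, \ep\, V^2 I(|V| \geq R\sigma)
\leq 2\fish(V) + \frac{2\sqrt3\,(v+\tau)}{\tau R}.
\]
Let $\psi(R)$ be the supremum of the left side over $B$. Given $\epsilon>0$,
choose $n$ so that $\fish(V) \leq \epsilon$ whenever $|B| \geq n$. Over the
sets with $|B|<n$ the variables $V^2$ are uniformly integrable, because
$V^2 \leq 2(\rat{Z})^2 + 2\sum_{u \in B} X_u^2$ and the $X_u$ have a common
law. Hence $\limsup_{R \to \infty} \psi(R) \leq 2\epsilon$, and $\epsilon$ was
arbitrary.
\end{proof}

\section{Proof of the approximate Stein identity} \label{sec:stein}

For functions of finitely many coordinates, write $F \ll F_1$ if $F_1+F$ and
$F_1-F$ are both increasing. Equivalently,
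$|F(y)-F(x)| \leq F_1(y)-F_1(x)$ whenever $x \leq y$ coordinatewise.

\begin{lemma}[Newman] \label{lem:cov}
If $F \ll F_1$ and $G \ll G_1$, where all four are square integrable functions
of finitely many FKG variables, then $|\cov(F,G)| \leq \cov(F_1,G_1)$.
\end{lemma}

\begin{proof}
For either choice of sign, $2\cov(F_1,G_1) \pm 2\cov(F,G)$ equals
\[
\cov(F_1+F,\, G_1 \pm G) + \cov(F_1-F,\, G_1 \mp G) \geq 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stein}]
Put $n=|B|$ and $S = \sum_{u \in B} X_u$, and take $f$ as in the definition of
$\delta$. We rescale $f$ and remove its mean slope, setting
$h(x) = \sqrt{n}\, f(x/\sqrt{n}) - x\, \ep f'(U_B)$. Then
\[
|h'| \leq 2, \qquad |h''| \leq 1/\sqrt{n}, \qquad \ep\, h'(S) = 0,
\]
and
\[
\ep\, U_B f(U_B) - \var(U_B)\, \ep f'(U_B)
= \frac1n\, \ep\, S h(S) = \frac1n \sum_{u \in B} \ep\, X_u h(S).
\]
It is therefore enough to prove the stated bound for each $|\ep\, X_u h(S)|$.

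Fix $u \in B$, and write
\[
X = X_u, \qquad W = \sum_{w \in B \cap (u+A)} X_w, \qquad
Y = \sum_{w \in u+A} |X_w|.
\]
Thus $|X|, |W| \leq Y$, and $Y$ has the law of $Y_A$. Each of $X$, $W$, $S-W$
and $S$ is a sum of coordinates, and so is increasing. Let $\overline{X}$ and
$\overline{W}$ be the images of $X$ and $W$ under the truncation
$x \mapsto \max(-M,\min(x,M))$, and define the remainder $r$ by
\begin{equation} \label{eq:split}
X h(S) = X h(S-W) + \overline{X}\,\overline{W}\, h'(S) + r.
\end{equation}

Since $\ep X=0$, the mean of the first term is a covariance. As $X \ll X$ and
$h(S-W) \ll 2(S-W)$, Lemma \ref{lem:cov} gives
\[
|\ep\, X h(S-W)| \leq 2\cov(X,S-W) \leq 2\sum_{w \notin A} \cov(X_0,X_w).
\]

Since $\ep\, h'(S)=0$, the mean of the second term is a covariance too. The
truncation is $1$-Lipschitz and bounded by $M$, so
$\overline{X}\,\overline{W} \ll M(X+W)$. Also $h'(S) \ll S/\sqrt{n}$. By Lemma
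\ref{lem:cov} and \eqref{eq:var},
\[
|\ep\, \overline{X}\,\overline{W}\, h'(S)|
\leq \frac{M}{\sqrt{n}} \cov(X+W,S) \leq \frac{2M|A|v}{\sqrt{n}}.
\]

Finally, $|h'| \leq 2$ implies that $|r| \leq 4|XW| \leq 4Y^2$ everywhere. If
$Y \leq M$ then the truncation has no effect, and Taylor's theorem gives
\[
|r| = |X|\, |h(S) - h(S-W) - W h'(S)|
\leq \frac{|X|\, W^2}{2\sqrt{n}} \leq \frac{M^3}{\sqrt{n}}.
\]
Hence $\ep|r| \leq 4\,\ep\, Y_A^2 I(Y_A>M) + M^3/\sqrt{n}$. Taking expectations
in \eqref{eq:split} and adding the three bounds completes the proof.
\end{proof}

\end{document}
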